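# THE GROWTH LAW OF DYNAMIC MIXTURE OF EXPERTS IN CONTINUAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dynamic Mixture-of-Experts (MoE) model freezes its experts and adds new ones when none of them fits an incoming task. We determine how many experts such a model must create. Consider an unending stream of linear regression tasks from $K$ clusters, with $s$ samples per task and error tolerance $\epsilon$. The best deterministic expansion rule creates $Ks/\epsilon^4$ experts in the worst case, up to logarithmic factors, once $K$ and $1/\epsilon$ exceed polylogarithmic thresholds. The same law holds up to lower-order factors for just two clusters, whereas one cluster needs only $\Theta(\epsilon^{-2})$ experts. The growth in $s$ stops at a ceiling of $K^{O(\epsilon^{-2/3})}$, and no polynomial ceiling exists: $\epsilon^{-1/2}$ clusters can force $\exp(\Omega(\epsilon^{-1/2}))$ experts. The lower bounds are unconditional and allow unlimited computation and replay. The dependence on $s$ disappears if experts may be merged, or if expansion is randomized and the stream does not react to the pool.

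## 1 INTRODUCTION

Continual learning (CL) asks a model to absorb a sequence of tasks without losing the earlier ones. Dynamic MoE architectures do this by freezing trained experts and growing the pool on demand. A frozen expert cannot forget, so the cost of the method is the size of the pool. The approach is worthwhile only if this size reflects the diversity of the tasks.

Anonymous (2027) formalizes expansion, freezing and inheritance for clustered linear regression tasks. Proposition 5.1 of that work states that finitely many experts cover an infinite stream at any tolerance. Its compactness argument gives neither a rate nor an online procedure. The distinction matters because, in hindsight, one expert per cluster is enough. A learner must freeze its experts after seeing underdetermined tasks, without knowing which tasks share a cluster.

We solve the online problem for arbitrary features. A natural guess is $K/\epsilon^2$, since a chain of $\epsilon^{-2}$ inherited experts handles one cluster. This guess is too small by a factor of $s/\epsilon^2$. For example, in dimension $d=2^n$, a stream with only $\log_2d$ ground truths forces every deterministic rule to create $d/4$ experts at a tolerance of order $1/\log^2d$.

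Our contributions are the following.

- We prove matching upper and lower bounds of order $Ks/\epsilon^4$. The upper bound does not depend on the dimension or the length of the stream.
- We prove that a bound depending only on $K$ and $\epsilon$ exists, but that it is superpolynomial already for $K=2$ and exponential in a power of $1/\epsilon$ in general.
- We identify two changes to the design, randomization and merging, that avoid these lower bounds.

## 2 RELATED WORK

**CL based on MoE.** Evron et al. (2022) analyze continual regression as a sequence of projections, and Li et al. (2025) treat a fixed pool of experts. Our starting point is the growing pool of Anonymous (2027). Woo et al. (2026) bound pool growth by the number of novel tasks in a given task metric. Balcan et al. (2015) and Cao et al. (2022) grow a set of features that later tasks combine linearly. That model resembles merging (Section 5.2) and does not face the obstruction we find for top-1 routing.

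**Online Covering.** Our problem is an online hitting set problem with slack. For finite set systems, Alon et al. (2009) give a deterministic algorithm whose guarantee depends on the numbers of points and sets. Bhore et al. (2026) improve it for structured systems. Discretizing our problem makes such guarantees depend on the dimension. Bubeck et al. (2021) separate one server from two, and deterministic from randomized algorithms, for movement cost and regret. Our upper bound combines reweighting (Brönnimann & Goodrich, 1995), the perceptron potential (Novikoff, 1962) and dyadic rebuilding (Bentley & Saxe, 1980).

**Dimension-Free Nets.** Adiprasito et al. (2020) and Har-Peled & Robson (2023) construct sets that come within $\epsilon$ of every heavy convex set, with an exponent of order $\epsilon^{-2}$. For regression tasks we lower this exponent to $\epsilon^{-2/3}$. Matoušek (2002) proved an exponential lower bound for weak nets of general convex sets. Our lower bounds must use affine subspaces, and so must also rule out signed combinations of ground truths.

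## 3 PROBLEM SETTING AND FRAMEWORK DESIGN

Norms are Euclidean for vectors and spectral for matrices. The unit ball of $\mathbb R^d$ is $\mathbb B$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume $0<\epsilon\le1/3$.

### 3.1 CL with Linear Regression Tasks

**Task Definition.** A task is a pair $(X,y)$ with $X\in\mathbb R^{d\times s}$, $\|X\|\le1$ and $y\in\mathbb R^s$. The error of an expert $p\in\mathbb R^d$ is

$$e(p)=\|X^\top p-y\|.$$

For $\|X\|=1$ this is the error $\mathcal G$ of Anonymous (2027). The expert *serves* the task if $e(p)\le\epsilon$.

An affine subspace $A$ of codimension at most $s$ defines a task with $e(p)=\operatorname{dist}(p,A)$. Its features are an orthonormal basis of the normal space, padded with zero columns.

**Task Diversity.** A stream is *$K$-clustered* if there are centers $w_1,\dots,w_K\in\mathbb B$ such that each task has $e(w_k)\le\epsilon/4$ for some $k$. This covers ground truths that lie within $\epsilon/4$ of a center. In our lower bounds, every task is fitted exactly by a center.

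### 3.2 Dynamic Expansion

An *expansion rule* sees the tasks one at a time and knows $K$, $s$ and $\epsilon$. After each task it may add any finite set of vectors to its pool, and the pool must then serve that task. Experts are never changed or removed. Each task is routed to an expert of least error and keeps that expert, so there is no forgetting. The rule may store all past data and use unlimited computation.

Let $N(K,\epsilon,s)$ be the least $N$ such that, in every dimension, some deterministic rule keeps at most $N$ experts on every $K$-clustered stream.

**Theorem 3.1.** *(Growth Law) Let $K\ge2$, $s\ge3$ and $\ell=\ln(s/\epsilon)$.*

1. *Always, $N(K,\epsilon,s)\le C\,\dfrac{Ks}{\epsilon^4}\ln^4\dfrac{Ks}{\epsilon}$.*
2. *If $K\ge C\ell$ and $\epsilon\le c\ell^{-2}$, then $N(K,\epsilon,s)\ge c\,\dfrac{Ks}{\epsilon^4}\,\ell^{-6}$.*
3. *If $\epsilon\le\exp(-C\ell^{0.86})$, then $N(K,\epsilon,s)\ge\dfrac{Ks}{\epsilon^4}\exp(-C\ell^{0.86})$.*
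4. *Always, $N(K,\epsilon,s)\le K^{C\epsilon^{-2/3}}$.*

The proof is given in Appendix G. Parts 1 and 3 show that $N(2,\epsilon,s)=(s/\epsilon^4)^{1+o(1)}$ as $\epsilon\to0$ with $s$ at most polynomial in $1/\epsilon$. Parts 2 and 4 show that, for small $\epsilon$ and $K\ge\epsilon^{-1/2}$,

$$\exp(c\epsilon^{-1/2})\le\sup_sN(K,\epsilon,s)\le K^{C\epsilon^{-2/3}}.\tag{1}$$

The lower bounds also hold for randomized rules if the stream may inspect the current pool. This models a system whose next training task is collected where it currently fails.

## 4 ANALYSIS OF FORCED EXPANSION

We first construct tasks that avoid a given pool while remaining consistent with few ground truths (Section 4.1). We then shorten and repeat these tasks to obtain the full rate (Section 4.2).

### 4.1 Few Ground Truths Can Evade a Large Pool

**Definition 4.1.** A *$(K_0,Q,\Delta)$-strategy* plays at most $Q$ rounds in a Euclidean space $E$. In round $i$ it is shown a set $P_i\subset E$ of fewer than $Q$ points, with $P_{i-1}\subseteq P_i$. It answers with an affine subspace at distance at least $\Delta$ from every point of $P_i$. After every play, some set of at most $K_0$ points in the unit ball meets all its answers.

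**Lemma 4.2.** *(Tree Strategy) For every $n\ge2$ there is an $(n,\,2^{n-2},\,1/(200n^2))$-strategy in dimension $2^n$.*

The proof is given in Appendix A. Ground truths are root-to-leaf paths in a binary tree, and experts are signed flows. An expert that sends noticeable flow to a leaf is defeated by deleting that leaf. Any other unit flow must disperse through many internal nodes, and one sparse random deletion defeats all such experts together. Half of the paths survive each task, so a few paths account for the whole stream.

Showing the current pool to this strategy in every round gives the bound of $d/4$ experts stated in Section 1.

**Lemma 4.3.** *(Two Ground Truths) For every $Q\ge2$ there is a $(2,\,Q,\,\exp(-C(\ln Q)^{0.86}))$-strategy.*

The proof is given in Appendix B. A low-degree Boolean function decides which of the two ground truths fits a task. We use the iterated Sort function of Ambainis (2006), which stays nonconstant after far more inputs are fixed than its degree (O'Donnell et al., 2014). An expert must therefore commit to many coordinates of the hidden truth, and such a commitment is cheap to refute.

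### 4.2 From Evasion to the Full Rate

**Proposition 4.4.** *Suppose a $(K_0,Q,\Delta)$-strategy exists with $K_0\le K$, $Q\ge s/\epsilon^4$ and $2\epsilon\le\Delta\le1$. For $s\ge3$,*

$$N(K,\epsilon,s)\ge c\,\frac{K}{K_0}\cdot\frac{s\Delta^2}{\epsilon^4\ln(s/\epsilon)}.$$

The proof is given in Appendix C. One sample can refute about $\epsilon^{-2}$ experts, so one task can refute about $s\epsilon^{-2}$. Once the learner has built that many, the stream reveals a new component of length $2\epsilon$ in the ground truths. This makes the whole pool obsolete. It can be repeated about $\epsilon^{-2}$ times for each group of $K_0$ clusters.

## 5 ANALYSIS OF SUFFICIENT EXPANSION

### 5.1 Expansion by Weighted Inheritance

For the current task, let $S=\{w\in\mathbb B:e(w)\le\epsilon/4\}$. The *child* $p'$ of a point $p$ is its nearest point in $S$. This is the minimum-norm update with slack. Since $e$ is 1-Lipschitz and $S$ is convex,

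$$e(p)>\epsilon/2\quad\Longrightarrow\quad\|p'-w\|^2\le\|p-w\|^2-\epsilon^2/16\quad\text{for all }w\in S.\tag{2}$$

For $K=1$, starting at $0$ and always inheriting from the latest expert therefore creates at most $1+16/\epsilon^2$ experts. This order is optimal, because a stream can pose $\lfloor1/(4\epsilon^2)\rfloor$ equations $\langle v,w\rangle=2\epsilon$, each with a unit vector $v$ orthogonal to the pool and to the earlier ones.

For $K\ge2$ the right parent is unknown. We keep a finitely supported measure on candidate parents in $\mathbb B$ and turn only a few points into experts. Set $\alpha=1/(4K)$, let $\mu_0$ be a unit mass at $0$, and start with the pool $\{0\}$.

A *failure* is a task that the current pool does not serve. At failure $i$, add a point of $S$ to the pool and form $\mu_i$ from $\mu_{i-1}$ as follows.

1. Each candidate with $e(p)\le\epsilon/2$ doubles its weight.
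2. Every other candidate keeps its weight, and its child gains $\alpha$ times that weight.

A *$\beta$-net* for a measure $\nu$ is a set that serves every task with $\nu\{e\le\epsilon/2\}\ge\beta\,\nu(\mathbb B)$.

**Lemma 5.1.** *(Few Failures) Suppose $m$ failures occur, and before each failure $i\le m$ the pool is an $\alpha$-net for $\mu_{i-1}$. Then $m\le m_*:=83K\ln(8K)/\epsilon^2$.*

The proof is given in Appendix D. It remains to build small nets. In the next two lemmas, $\nu$ is a finitely supported probability measure on $\mathbb B$ and $0<\beta\le1/2$.

**Lemma 5.2.** *There is a $\beta$-net for $\nu$ of size at most $\frac{Cs}{\beta\epsilon^2}\ln\frac{s}{\beta\epsilon}$.*

**Lemma 5.3.** *There is a $\beta$-net for $\nu$ of size at most $\beta^{-C\epsilon^{-2/3}}$, whatever the value of $s$.*

The proofs are given in Appendices E and F. The second net averages $L$ candidates and fades out their low-variance directions over $R$ spectral scales. The two gains multiply, giving an error of order $1/(R\sqrt L)$ at a cost exponential in $R+L$. Balancing them yields the exponent $2/3$.

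### 5.2 Benefits of Randomization and Merging

**Proposition 5.4.** *Let the stream be $K$-clustered.*

1. *If the stream is fixed in advance, a randomized rule serves every task with an expected pool size of at most $1+32K^2\ln(2K)/\epsilon^2$.*
2. *On every stream, a deterministic rule keeps at most $8K/\epsilon^2$ experts and serves each task by a linear combination of $O(\epsilon^{-4})$ of them.*

The proof is given in Appendix H. Comparison with Eq. (1) shows that either change can shrink the pool exponentially.

## 6 CONCLUSION

The worst-case cost of deterministic expansion with frozen experts and top-1 routing is $Ks/\epsilon^4$, up to the lower-order factors and within the ranges of Theorem 3.1. A pool bounded in terms of task diversity and tolerance alone is achievable online, but no deterministic choice of expansion trigger or inheritance rule makes it polynomial.

**Limitations.** The lower bounds use worst-case features and do not apply to the Gaussian features of Anonymous (2027). The upper bounds count experts, route by task error, and make no claim about running time or auxiliary memory. The exact exponent in Eq. (1), between $1/2$ and $2/3$, remains open.

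## REFERENCES

K. Adiprasito, I. Bárány, N. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.

A. Ambainis. Polynomial degree vs. quantum query complexity. *J. Comput. Syst. Sci.*, 2006.

Anonymous. Theoretical understanding of dynamic mixture of experts in continual learning. Submitted to ICLR, 2027.

M.-F. Balcan, A. Blum, and S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.

K. Ball. The complex plank problem. *Bull. London Math. Soc.*, 2001.

J. Bentley and J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.

S. Bhore, A. Gupta, and A. Kumar. Improved online hitting set algorithms for structured and geometric set systems. arXiv:2603.14293, 2026.

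A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.

H. Brönnimann and M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 1995.

S. Bubeck, Y. Rabani, and M. Sellke. Online multiserver convex chasing and optimization. *SODA*, 2021.

H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theor. Comput. Sci.*, 2002.

X. Cao, W. Liu, and S. Vempala. Provable lifelong learning of representations. *AISTATS*, 2022.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

S. Har-Peled and E. Robson. No-dimensional Tverberg partitions revisited. arXiv:2306.01678, 2023.

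D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NeurIPS*, 2002.

H. Li, S. Lin, L. Duan, Y. Liang, and N. Shroff. Theory on mixture-of-experts in continual learning. *ICLR*, 2025.

J. Matoušek. A lower bound for weak ε-nets in high dimension. *Discrete Comput. Geom.*, 2002.

A. Novikoff. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*, 1962.

R. O'Donnell, X. Sun, L.-Y. Tan, J. Wright, and Y. Zhao. A composition theorem for parity kill number. *CCC*, 2014.

S. Woo, K. Park, and G. Kim. COMET: Decoupled distillation, routing, and capacity control for task-agnostic continual vision–language learning. arXiv:2610.22907, 2026.

## A PROOF OF LEMMA 4.2

*Proof.* Let $E$ be the space of real functions $h$ on the leaves of the complete binary tree of depth $n$. For a node $v$, let $h(v)$ be the sum of $h$ over the leaves below $v$. Give $E$ the Euclidean norm

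$$\|h\|^2=\frac12\sum_{z\text{ leaf}}h(z)^2+\frac1{2n}\sum_{v\text{ internal}}h(v)^2.$$

Each leaf indicator $\mathbf 1_z$ has norm 1. For a set $Z$ of non-root nodes, put

$$A_Z=\{h:h(\mathrm{root})=1,\ h(v)=0\text{ for all }v\in Z\}.$$

A leaf *survives* if its root path avoids $Z$, in which case $\mathbf 1_z\in A_Z$.

Let $\theta=1/(132n^2)$. Assign each shown point $h$ to the first of the following types that applies.

*Type 1: $h(\mathrm{root})<1/2$.* Then $\operatorname{dist}(h,A_Z)^2\ge1/(8n)$.

*Type 2: $h(z)\ge\theta$ for some leaf $z$.* Put one such leaf in $Z$. Then $\operatorname{dist}(h,A_Z)^2\ge\theta^2/2$.

*Type 3: all other points.* Let $U$ be the set of nodes whose entire root path has $h\ge\theta$. It contains the root and no leaf. Exactly $|U|+1$ nodes lie outside $U$ and have their parent in $U$. Their values are below $\theta$ and sum to $h(\mathrm{root})\ge1/2$. Hence $|U|+1>66n^2$, and $U$ contains at least $64n^2$ non-root nodes.

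Mark every non-root node independently with probability $1/(8n)$. For a point of type 3, the Chernoff bound shows that fewer than $4n$ nodes of $U$ are marked with probability at most $e^{-n}$. This happens for some shown point with probability less than $1/4$. The expected fraction of leaves with a marked node on their path is at most $1/8$, so this fraction exceeds $1/4$ with probability at most $1/2$.

Choose a marking for which neither event occurs, and add the marked nodes to $Z$. Every point of type 3 then has $\operatorname{dist}(h,A_Z)^2\ge4n\theta^2/(2n)=2\theta^2$. Thus the answer $A_Z$ is at distance at least $\theta/\sqrt2>1/(200n^2)$ from all shown points.

The points of type 2 remove at most a quarter of the leaves, so at least half survive each round. Fix a play. A set of $n$ independent uniform leaves misses the survivors of a given round with probability at most $2^{-n}$. There are at most $2^{n-2}$ rounds, so some $n$ leaf indicators meet every answer. □

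## B PROOF OF LEMMA 4.3

*Proof.* **The Boolean function.** Define

$$\mathrm{Sort}(u)=\tfrac12(u_1u_2+u_2u_3+u_3u_4-u_4u_1).$$

It equals $u_1u_2$ if $u_1=u_3$ and $u_3u_4$ otherwise, so it maps $\{\pm1\}^4$ to $\{\pm1\}$. It stays nonconstant when any two inputs are fixed. Indeed, if the free inputs are adjacent on the 4-cycle, their product has coefficient $\pm1/2$. If they are opposite, the function equals one of them up to sign.

Let $F$ be the composition of Sort along a complete 4-ary tree of depth $j\ge1$. Put $n=4^j$, $D=2^j$ and $J=3^j$. By induction, $F$ has $n$ inputs, has degree $D$, and has Fourier coefficients of total absolute value at most $2^{D-1}$. Also by induction, $F$ stays nonconstant when fewer than $J$ inputs are fixed, because at least two of its four subtrees then have fewer than $3^{j-1}$ fixed inputs.

Set

$$B=2^{DJ},\qquad Q_j=B^J=2^{18^j},\qquad r=2^D18^j,\qquad\tau_i=\tfrac12(2r^D)^{-i},\qquad\delta=\tau_JB^{-D}.$$

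**The space and the answers.** A partial assignment $a$ gives values in $[B]$ to some of the $n$ coordinates, and $|a|$ is their number. For $h:[B]^n\to\mathbb R$, let $h(a)$ be the sum of $h$ over the full assignments extending $a$. Let $E$ consist of pairs of such functions, with

$$\|(h,g)\|^2=2^{-n-1}\sum_a\big(h(a)^2+g(a)^2\big).$$

The points $(\mathbf 1_z,\pm\mathbf 1_z)$ have norm 1. Given maps $\sigma_i:[B]\to\{\pm1\}$, write $F_\sigma(z)=F(\sigma_1(z_1),\dots,\sigma_n(z_n))$. The strategy keeps a growing set $Z$ of deleted partial assignments, each of size at least $J$. Its answers have the form

$$A=\{(h,g):h(\varnothing)=1,\quad g=F_\sigma h,\quad h(a)=0\text{ for all }a\in Z\}.$$

Each shown point will contribute at most one member of $Z$ during the play. Fewer than $B^J$ points are shown, so some $z$ extends no member of $Z$. Every answer then contains $(\mathbf 1_z,\mathbf 1_z)$ or $(\mathbf 1_z,-\mathbf 1_z)$.

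The functional $\rho_a(h,g)=(F_\sigma h)(a)-g(a)$ vanishes on $A$. Expanding $F$ writes it as a combination of numbers $h(a')$ and $g(a)$, with total absolute coefficient at most $2^{D-1}B^D+1\le(2B)^D$. Therefore

$$\operatorname{dist}((h,g),A)\ge2^{-(n+1)/2}\max\Big\{|h(\varnothing)-1|,\ \max_{a\in Z}|h(a)|,\ (2B)^{-D}\max_a|\rho_a(h,g)|\Big\}.\tag{3}$$

**Avoiding a shown point.** If $h(\varnothing)<1/2$, the first term of Eq. (3) suffices. Otherwise choose $a$ of largest size subject to $|a|<J+D$ and $|h(a)|\ge\tau_{|a|}$. The empty assignment qualifies. If $|a|\ge J$, put $a$ in $Z$, which makes the second term at least $\tau_{2J}$.

Suppose $|a|<J$. Let $T$ be any nonempty set of at most $D$ coordinates not assigned by $a$. We claim that there are $r$ tuples $x\in[B]^T$, pairwise different in every coordinate, with $|h(a\cup x)|\ge\delta$.

If not, take a maximal family of such tuples and let $R_i$ be its set of values in coordinate $i$. Then $|R_i|<r$, and every tuple that avoids all the $R_i$ has $|h(a\cup x)|<\delta$. Inclusion–exclusion gives

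$$\sum_{x:\ x_i\notin R_i\ \forall i\in T}h(a\cup x)=\sum_{T'\subseteq T}(-1)^{|T'|}\sum_{x\in\prod_{i\in T'}R_i}h(a\cup x).$$

The left side has absolute value at most $\delta B^D=\tau_J\le\tau_{|a|}/2$. The right side has at most $r^D$ terms, one of which is $h(a)$. So some proper extension $a'$, of size less than $J+D$, has $|h(a')|\ge\tau_{|a|}/(2r^D)\ge\tau_{|a'|}$. This contradicts the choice of $a$ and proves the claim.

Now draw all values of $\sigma$ independently and uniformly. First reveal $\sigma_i$ on the coordinates assigned by $a$, and fix the corresponding inputs of $F$ to $\sigma_i(a_i)$. The restricted function is nonconstant. As in the Nisan–Smolensky argument (see Buhrman & de Wolf, 2002), take a monomial $T$ of largest degree in it. Its coefficient $c_T$ is a nonzero average of $2^{|T|}$ signs, so $|c_T|\ge2^{-D}$.

Next reveal $\sigma_i$ for all $i\notin T$. For each of the $r$ tuples $x$ from the claim, $\rho_{a\cup x}(h,g)$ is now a multilinear polynomial in the signs $(\sigma_i(x_i))_{i\in T}$. Its top coefficient is $c_Th(a\cup x)$. At least one sign pattern therefore gives $|\rho_{a\cup x}|\ge2^{-D}\delta$, and that pattern has probability at least $2^{-D}$. Different tuples use disjoint signs, so all $r$ trials fail with probability at most $\exp(-r2^{-D})<1/Q_j$.

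By a union bound, one choice of $\sigma$ works for all points shown in the round. Eq. (3) then gives the margin

$$\Delta=2^{-(n+1)/2}\,\tau_{2J}\,(2B)^{-2D}\ge2^{-CD^2J}=2^{-C12^j},$$

where we used $\log_2r\le4D$. Finally, take the least $j\ge1$ with $Q_j\ge Q$ and note that $\log_{18}12<0.86$. □

## C PROOF OF PROPOSITION 4.4

We first show how to shorten a task.

**Lemma C.1.** *Let $M\ge1$ points lie at distance at least $\Delta$ from an affine subspace $A$, and let $t\ge2$. Some affine subspace $A'\supseteq A$ of codimension at most $t$ is at distance at least $\Delta\min\{1,\sqrt{t/(12M\ln(2M))}\}$ from all of them.*

*Proof.* Let $x_i$ be the normal displacement of point $i$ from $A$. Let $U$ be the span of the $x_i$, of dimension $q\le M$. For a subspace $U'\subseteq U$, the distance of point $i$ from $A'=A+U'^{\perp}$ is $\|\Pi_{U'}x_i\|$. If $q\le t$, take $U'=U$.

Suppose $q>t\ge12\ln(2M)$. A uniformly random $t$-dimensional $U'\subset U$ satisfies $\|\Pi_{U'}x\|^2\le\frac{t}{2q}\|x\|^2$ with probability at most $e^{-t/12}$ for each nonzero $x\in U$ (Dasgupta & Gupta, 2003). A union bound finishes this case.

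Suppose $t<12\ln(2M)$. By Ball (2001), for any $M$ unit vectors in a complex Hilbert space, some unit vector has inner product of modulus at least $M^{-1/2}$ with each. Apply this to the normalized $x_i$ in the complexification of $U$. Let $U'$ be the span of the real and imaginary parts of the resulting vector. Then $\dim U'\le2$ and $\|\Pi_{U'}x_i\|\ge\Delta/\sqrt M$, which suffices. □

**Proof of Proposition 4.4.** Put $\ell=\ln(s/\epsilon)$ and

$$G=\lfloor K/K_0\rfloor,\qquad H=\lfloor1/(8\epsilon^2)\rfloor,\qquad M=\Big\lceil\frac{s\Delta^2}{100\epsilon^2\ell}\Big\rceil.$$

Work in $E\oplus\mathbb R^{2GHM}$, and stop the stream as soon as the pool has $GHM$ experts. The stream has $G$ groups, each consisting of $H$ phases. Each group uses one fresh play of the strategy.

At the start of a phase, choose a unit vector $v$ in the second summand that is orthogonal to all existing experts and all earlier choices of $v$. The dimension permits this. While fewer than $M$ experts have been added during the phase, generate a task as follows.

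1. For each expert $p$ added in this phase, show $\sqrt2\,p_E$ to the strategy, where $p_E$ is its component in $E$. Show all previously shown points of this play as well.
2. Let $A$ be the answer. These components $p_E$ are at distance at least $\Delta/\sqrt2$ from $A/\sqrt2$. Apply Lemma C.1 to them with $t=s-1$ to obtain $A'\supseteq A/\sqrt2$. If there are none, take $A'=E$.
3. Pose the task $\{p:p_E\in A',\ \langle v,p\rangle=2\epsilon\}$, which has codimension at most $s$.

Experts from before the phase have error at least $2\epsilon$. If $M'\ge1$ experts were added in the phase, then $M'<s\Delta^2/(100\epsilon^2\ell)$ and $\ln(2M')\le2\ell$. Since $s-1\ge s/2$, each of them has error at least

$$\min\Big\{\Delta/\sqrt2,\ \epsilon\sqrt{100/96}\Big\}>\epsilon.$$

Every task thus forces a new expert. A group uses at most $HM\le Q$ rounds and shows fewer than $HM$ points, so the play is legal. The pool reaches $GHM$ experts, which is the claimed order.

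It remains to exhibit the centers. For each group, take the at most $K_0$ points $w\in E$ promised by the strategy, and form $(w/\sqrt2,\ 2\epsilon\sum v)$, where the sum runs over the phases of that group. These vectors have squared norm at most $1/2+4\epsilon^2H\le1$. One of them fits each task of the group exactly. There are at most $GK_0\le K$ of them in all. □

## D PROOF OF LEMMA 5.1

*Proof.* Write $W_i=\mu_i(\mathbb B)$. At failure $i$, the net property gives $\mu_{i-1}\{e\le\epsilon/2\}<\alpha W_{i-1}$. Hence

$$W_i-W_{i-1}\le2\alpha W_{i-1},\tag{4}$$

and $W_m\le e^{m/(2K)}$.

Some center $w$ lies in $S$ for at least $m/K$ of the failures. Follow one candidate through these failures, starting at $0$. If its error is at most $\epsilon/2$, stay there, and the weight at least doubles. Otherwise move to its child, whose weight is at least $\alpha$ times as large. Weights never decrease, and Eq. (2) allows at most $16/\epsilon^2$ moves. Thus

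$$2^{m/K}(\alpha/2)^{16/\epsilon^2}\le W_m\le e^{m/(2K)}.$$

Taking logarithms and using $16/(\ln2-1/2)<83$ proves the claim. □

## E PROOF OF LEMMA 5.2

*Proof.* We use a change of measure, as in PAC-Bayes margin bounds (Langford & Shawe-Taylor, 2002). Let $M$ be the target size and $r=\lceil64\ln(8M)\rceil$. Write $\tilde p=(p,1)$. For $g=(g_1,\dots,g_r)\in(\mathbb R^{d+1})^r$, define

$$H_g=\Big\{p\in\mathbb B:\frac1r\sum_{i=1}^r\langle g_i,\tilde p\rangle^2\le\frac{3\epsilon^2}4\Big\}.$$

Under the law $\mathbf P$, let the $g_i$ be independent with distribution $\mathcal N(0,\frac{\epsilon^2}8I)$. For a set $P$, let $\mathcal E_P$ be the event that $\nu(H_g)\ge\beta/2$ and $H_g\cap P=\varnothing$. If $P$ consists of $M$ independent draws from $\nu$, the expectation of $\mathbf P(\mathcal E_P)$ is at most $e^{-\beta M/2}$. Fix such a $P\subset\mathbb B$ with $\mathbf P(\mathcal E_P)\le e^{-\beta M/2}$.

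Suppose a task has $\nu\{e\le\epsilon/2\}\ge\beta$ and is not served by $P$. Then $\|y\|\le2$, so $Y=(X^\top,-y)$ satisfies $\|Y\|_F^2\le s+4$. Under the law $\mathbf Q$, let the $g_i$ be independent with distribution $\mathcal N(0,\frac{\epsilon^2}8I+Y^\top Y)$. The Gaussian relative entropy formula gives

$$\mathrm{KL}(\mathbf Q\|\mathbf P)\le4r(s+4)/\epsilon^2.$$

Under $\mathbf Q$, the variance of $\langle g_i,\tilde p\rangle$ is $e(p)^2+\epsilon^2\|\tilde p\|^2/8$. For $p\in\mathbb B$, this is at most $\epsilon^2/2$ if $e(p)\le\epsilon/2$, and greater than $\epsilon^2$ if $e(p)>\epsilon$. By chi-squared tail bounds, a point of the first kind lies outside $H_g$ with probability at most $e^{-r/64}\le1/(8M)$. The same bound holds for a point of the second kind to lie inside $H_g$.

So $H_g$ meets $P$ with probability at most $1/8$. By Markov's inequality, $\nu(H_g)<\beta/2$ with probability at most $1/4$. Hence $\mathbf Q(\mathcal E_P)\ge1/2$, and data processing yields

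$$\frac{\beta M}4-\ln2\le\mathrm{KL}(\mathbf Q\|\mathbf P)\le\frac{4r(s+4)}{\epsilon^2}.$$

This is false for $M=\lceil\frac{Cs}{\beta\epsilon^2}\ln\frac s{\beta\epsilon}\rceil$ with $C$ large. Therefore $P$ is a $\beta$-net. □

## F PROOF OF LEMMA 5.3

*Proof.* Let $\Sigma=\mathbb E_\nu ww^\top$, so that $\operatorname{Tr}\Sigma\le1$. Put

$$\kappa=1/\beta,\qquad L=\lceil\epsilon^{-2/3}\rceil,\qquad R=30\epsilon^{-2/3}\ln\kappa,\qquad\lambda_0=\beta\epsilon^2/100.$$

Let $\varphi(\lambda)$ be $1+R^{-1}\ln(\lambda/\lambda_0)$ clipped to $[0,1]$, with $\varphi(0)=0$. The range $V$ of $\varphi(\Sigma)$ has dimension at most $e^R/\lambda_0$. Let $\bar w$ be the average of $L$ independent draws from $\nu$, and consider the random expert $p=\varphi(\Sigma)\bar w\in V$.

Fix a task with $\nu\{e\le\epsilon/2\}\ge\beta$. Condition on the event that all $L$ draws have error at most $\epsilon/2$. This event has probability at least $\beta^L$. Let $b$ and $\Gamma$ be the conditional mean and covariance of one draw. Then

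$$bb^\top+\Gamma\preceq\kappa\Sigma,\qquad\operatorname{Tr}\Gamma\le1.$$

The vector $\xi=\bar w-b$ has mean zero and covariance $\Gamma/L$. Decompose

$$p=\big[b+\varphi(\Gamma)\xi\big]+(\varphi(\Sigma)-I)b+(\varphi(\Sigma)-\varphi(\Gamma))\xi.$$

*First term.* Since $\varphi(\Gamma)\Gamma\varphi(\Gamma)\preceq\Gamma$, its mean squared task error is at most $e(b)^2+\operatorname{Tr}(X^\top\Gamma X)$. This equals the mean squared error of one conditioned draw, so it is at most $\epsilon^2/4$.

*Second term.* We have $b=\sqrt\kappa\,\Sigma^{1/2}u$ for some $\|u\|\le1$, and $\varphi=1$ on $[\lambda_0,\infty)$. So this term has norm at most $\sqrt{\kappa\lambda_0}=\epsilon/10$.

*Third term.* Let $(\gamma_i,u_i)$ and $(\lambda_j,v_j)$, for $i,j\ge1$, be orthonormal eigenpairs of $\Gamma$ and $\Sigma$ with positive eigenvalues. The range of $\Gamma$ lies in that of $\Sigma$. The mean squared norm of this term is therefore

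$$\frac1L\sum_{i,j}\gamma_i\big(\varphi(\lambda_j)-\varphi(\gamma_i)\big)^2\langle u_i,v_j\rangle^2\le\frac1{LR^2}\sum_{i,j}\gamma_i\ln^2\frac{\gamma_i}{\lambda_j}\,\langle u_i,v_j\rangle^2.$$

Using $\ln^2x\le x$ for $x\ge1$, and treating $\gamma\le\lambda$ and $\gamma>\lambda$ separately, we get

$$\gamma\ln^2(\gamma/\lambda)\le\lambda+2\gamma\ln^2\kappa+\frac{2\gamma^2}{\kappa\lambda}.$$

Moreover $\operatorname{Tr}(\Gamma^2\Sigma^+)\le\kappa\operatorname{Tr}\Gamma$, because $\Gamma^{1/2}\Sigma^+\Gamma^{1/2}\preceq\kappa I$. The mean squared norm is thus at most $(3+2\ln^2\kappa)/(LR^2)\le\epsilon^2/100$.

Together these bounds give a conditional mean error of at most $0.7\epsilon$. By Markov's inequality, $p$ serves the task with unconditional probability at least $\eta=0.3\beta^L$. The law of $p$ does not depend on the task.

Each set $\{p\in V:e(p)\le\epsilon\}$ is defined by one quadratic inequality, so these sets have VC dimension at most $v=(\dim V+1)^2$. By Haussler & Welzl (1987), some $O(\frac v\eta\ln\frac v\eta)$ points meet every such set of probability at least $\eta$. This number is at most $\kappa^{C\epsilon^{-2/3}}$. □

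## G PROOF OF THEOREM 3.1

*Proof.* **Part 1.** Run the rule of Section 5.1, and put $\Lambda=\lfloor\log_2m_*\rfloor+2$. After failure $i$, for each $j\ge0$ with $2^j\mid i$, add a $\beta_j$-net for the increment $\mu_i-\mu_{i-2^j}$, where $\beta_j=2^{-j-1}/\Lambda$.

We show by induction that after failure $i\le m_*$ the pool is an $\alpha$-net for $\mu_i$. This holds for $i=0$. The binary expansion of $i$ splits $\mu_i$ into at most $\Lambda$ parts, namely $\mu_0$ and increments whose nets are in the pool. Suppose a task has $\mu_i\{e\le\epsilon/2\}\ge\alpha W_i$. Then one part gives this set mass at least $\alpha W_i/\Lambda$.

If that part is $\mu_0$, the expert $0$ serves the task. Otherwise it is an increment of some length $2^j$. By the induction hypothesis Eq. (4) holds up to $i$, so the increment has total mass at most $2^{j+1}\alpha W_i$. The set thus carries at least a $\beta_j$ fraction of it, and its net serves the task.

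Lemma 5.1 now rules out more than $m_*$ failures. At most $m_*/2^j$ nets are added at level $j$, and $1/\beta_j\le2m_*\Lambda$. By Lemma 5.2, the pool size is at most

$$1+m_*+\sum_{j<\Lambda}\frac{m_*}{2^j}\cdot\frac{Cs\,2^j\Lambda}{\epsilon^2}\ln\frac{Ks}\epsilon\le C\,\frac{Ks}{\epsilon^4}\ln^4\frac{Ks}\epsilon.$$

**Part 2.** Apply Lemma 4.2 with $n=\lceil\log_2(s/\epsilon^4)\rceil+2=O(\ell)$. The hypotheses give $n\le K$ and $2\epsilon\le1/(200n^2)$, so Proposition 4.4 applies.

**Part 3.** Apply Lemma 4.3 with $Q=\lceil s/\epsilon^4\rceil$, followed by Proposition 4.4.

**Part 4.** After each failure $i$, add the $\alpha$-net for $\mu_i$ given by Lemma 5.3. By Lemma 5.1, the pool has at most $1+m_*\big(1+(4K)^{C\epsilon^{-2/3}}\big)$ experts. This is at most $K^{C\epsilon^{-2/3}}$ after enlarging $C$. □

## H PROOF OF PROPOSITION 5.4

*Proof.* **Part 1.** Keep weights on $K$-tuples of points, starting with weight 1 on $(0,\dots,0)$. When a task arrives, replace every tuple that does not serve it by $K$ tuples, each carrying $1/(2K)$ of its weight. In the $k$-th of these, the $k$-th point is replaced by its child. All resulting tuples serve the task.

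If a fraction $f_t$ of the weight is replaced at time $t$, the total weight is multiplied by $1-f_t/2$. By Eq. (2), the line of descent that always updates the index of the task's center has at most $16K/\epsilon^2$ steps. The total weight therefore stays at least $(2K)^{-16K/\epsilon^2}$, which gives $\sum_tf_t\le32K\ln(2K)/\epsilon^2$.

Let $\pi_t$ be the normalized weights, which depend only on the stream. We hold one tuple with law $\pi_t$, using the standard coupling (Blum & Burch, 2000). Let $\pi'_{t-1}$ be the restriction of $\pi_{t-1}$ to tuples that serve task $t$, so that $\pi'_{t-1}\le\pi_t$. Keep the held tuple if it serves the task. Otherwise, which has probability $f_t$, draw a new tuple from $(\pi_t-\pi'_{t-1})/f_t$ and add its points to the pool. The expected pool size is at most $1+K\sum_tf_t$.

**Part 2.** Keep a pool $P$ of unit vectors, initially empty. Let $\lambda=8/\epsilon$ and $\mathcal H=\lambda\operatorname{conv}(\pm P\cup\{0\})$. While $\operatorname{dist}(S,\mathcal H)>\epsilon/2$, add a separating unit vector $g$, so that

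$$\langle g,w\rangle\ge\lambda\max_{p\in P\cup\{0\}}|\langle g,p\rangle|+\epsilon/2\quad\text{for all }w\in S.$$

Let $g_1,\dots,g_m$ be the vectors added for tasks with a given center $w$, and put $\Theta=\sum_i\langle g_i,w\rangle\ge m\epsilon/2$. For $j<i$ we have $|\langle g_i,g_j\rangle|\le\langle g_i,w\rangle/\lambda$. Hence

$$\Theta^2\le\Big\|\sum_ig_i\Big\|^2\le m+\frac{2m\Theta}\lambda\le m+\frac{\Theta^2}2.$$

It follows that $m^2\epsilon^2/4\le2m$, so each center accounts for at most $8/\epsilon^2$ experts.

When the loop ends, some point of $\mathcal H$ has error at most $3\epsilon/4$. Following Maurey's sampling argument, draw $k$ terms independently from a convex representation of that point. Their average has mean squared distance at most $\lambda^2/k$ from it. For $k=\lceil1024/\epsilon^4\rceil$, some such average is within $\epsilon/4$ of the point and serves the task. □
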